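# AdaGrad-Window Can Be Much Slower than Shuffling SGD: Tight Bounds in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGrad-window shuffles $n$ smooth functions on $\mathbb R^d$ once, splits them into $m$ mini-batches, and preconditions each step with the last $m$ gradients. Under the strong growth condition with constant $r^2$, it is known to find an $\epsilon$-stationary point in $\tilde O(m^{5/2}r^2\epsilon^{-2})$ epochs, with an extra factor $d^3$ for the diagonal version. We improve these bounds to $O(mr^2\epsilon^{-2})$ and $O(dmr^2\epsilon^{-2})$. We prove that both are tight when $m\ge9$, $d\ge3n$, $r^2\ge1+C/m$ and $\epsilon$ is small. For every prescribed step-size schedule, a single instance is hard for all shuffles. Shuffling SGD needs only $O(r\epsilon^{-2})$ epochs on the same class. If bounded gradients replace strong growth, then for the same $m$ and $d$ AdaGrad-window needs $\Theta(\epsilon^{-4})$ epochs, against $O(\epsilon^{-3})$ for SGD. We also obtain tight bounds for the diagonal version with polynomially small damping.

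## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

with smooth components that need not be convex. Huang et al. (2020) proposed AdaGrad-window, a shuffled variant of AdaGrad (Duchi et al., 2011), for this problem. Under the strong growth condition (Schmidt & Le Roux, 2013), they proved that it reaches gradient norm $\tilde O(T^{-1/2})$ in $T$ epochs. They contrasted this with the $\tilde O(T^{-1/3})$ rate of shuffling SGD under bounded gradients.

Two questions remain. First, their bound deteriorates as the number $m$ of mini-batches grows, and they asked whether this can be improved. Second, the two rates rest on different assumptions, so they do not tell us which method is faster on a common class. We settle the worst case of both questions in high dimension (Table 1).

- We reduce the factor $m^{5/2}$ in the epoch count to $m$, reduce $d^3$ to $d$, and remove the logarithm (Theorem 1).
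- We prove matching lower bounds for $m\ge9$, $d\ge3n$, $r^2\ge1+C/m$ and small $\epsilon$ (Theorems 2 and 3). They allow any batch size and any prescribed step sizes, and they hold for every outcome of the shuffle.
- For the diagonal version, we show in the same regime that polynomially small damping $\delta$ replaces $m$ by $\mu=\min\{m,\ln(e+mG^2/\delta^2)\}$, where $G$ bounds the gradients.
- For the full version, we show that the requirement $r^2-1\ge C/m$ has the right order (Theorem 4).

Table 1: Epochs needed to reach $\|\nabla f\|\le\epsilon$, suppressing the smoothness constant and the initial gap. The lower bounds require condition (3). Section 2 defines $\delta$, and Theorem 3 bounds it.

| Method | Previous bound | This paper |
|---|---|---|
| *Strong growth* | | |
| Shuffling SGD | $O(r\epsilon^{-2})$ | |
| Full AdaGrad-window | $\tilde O(m^{5/2}r^2\epsilon^{-2})$ | $\Theta(mr^2\epsilon^{-2})$ |
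| Diagonal AdaGrad-window | $\tilde O(d^3m^{5/2}r^2\epsilon^{-2})$ | $\Theta(dmr^2\epsilon^{-2})$ |
| Diagonal, damped | | $\Theta(d\mu r^2\epsilon^{-2})$ |
| *Bounded gradients only* | | |
| Shuffling SGD | $O(G\epsilon^{-3})$ | |
| Full AdaGrad-window | | $\Theta(mG^2\epsilon^{-4})$ |
| Diagonal AdaGrad-window | | $\Theta(dmG^2\epsilon^{-4})$ |

The SGD bounds follow from Nguyen et al. (2021). The other previous bounds are those of Huang et al. (2020).

**Earlier lower bounds.** Safran & Shamir (2020) and Cha et al. (2023) give lower bounds for non-adaptive shuffling SGD. For AdaGrad-type methods, Jiang et al. (2024) study the dependence on dimension, Crawshaw & Liu (2025) study relaxed smoothness, and Liu (2026) studies heavy-tailed noise. Kim (2026) shows that long second-moment memory can slow Adam. These adaptive lower bounds use exact or independently sampled gradients. Here the noise must sum to zero over the data and vanish at every stationary point, and the instance cannot depend on the data order. We know of no earlier lower bound for AdaGrad-window.

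We borrow two general ideas. Fitting a function to a planned trajectory appears in Cartis et al. (2010) and Drori & Shamir (2020). Making the iterate record the data it has seen appears in generalization lower bounds such as that of Schliserman et al. (2024).

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $S^\dagger$ for the pseudoinverse. The letters $C,c$ denote positive absolute constants that may change between occurrences. A point is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$.

**Sampling strategy.** One permutation of $[n]$ is chosen at the start and cut into batches $\mathbb B_1,\dots,\mathbb B_m$ of size $b=n/m$. Iteration $k=(t-1)m+j$ is step $j\in[m]$ of epoch $t$. We use this relation between $k$, $t$ and $j$ throughout. The gradient at iteration $k$ is

$$g_k=\frac1b\sum_{i\in\mathbb B_j}\nabla f_i(x_k),$$

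and $g_k=0$ for $k\le0$.

**AdaGrad-window.** Given step sizes $\eta_t>0$ and damping $\delta\ge0$, set

$$V_k=\delta^2I+\sum_{l=k-m+1}^kg_lg_l^\top,\qquad s_k=S_k^\dagger g_k,\qquad x_{k+1}=x_k-\eta_ts_k.\tag{2}$$

The full version uses $S_k=V_k^{1/2}$, and the diagonal version uses $S_k=\operatorname{diag}(V_k)^{1/2}$. The method of Huang et al. has $\delta=0$ and $\eta_t\propto t^{-1/2}$.

A *schedule* is any positive sequence $(\eta_t)$ fixed before the run. It may depend on $\epsilon$ and on all parameters of the problem class. The *epoch complexity* is the number of epochs needed to visit an $\epsilon$-stationary point, for the best schedule and the worst instance and permutation.

## 3 Main Results

**Assumptions.**

(A1) Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$.

(A2) $\|\nabla f_i(x)\|\le G$ for all $i$ and $x$.

(A3) $\frac1n\sum_i\|\nabla f_i(x)\|^2\le r^2\|\nabla f(x)\|^2$ for all $x$. Here $r\ge1$, and $r=\infty$ means that (A3) is dropped.

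Define

$$\kappa=\min\Big\{r,\frac G\epsilon\Big\},\qquad \mu=\min\Big\{m,\ \ln\Big(e+\frac{mG^2}{\delta^2}\Big)\Big\},\qquad\Lambda=\begin{cases}m&\text{(full)},\\ d\mu&\text{(diagonal)},\end{cases}$$

with $\mu=m$ when $\delta=0$.

**Theorem 1** (Upper bound for both versions). *Assume (A1)–(A3), $0<\epsilon\le G$ and $\delta\le\epsilon$. Use the constant step size $\eta=\epsilon/(12\kappa L\Lambda\sqrt m)$. For every permutation and every $T\ge96\Lambda\kappa^2L\Delta/\epsilon^2+2$, one of the first $T$ epochs starts at an $\epsilon$-stationary point.*

For $\delta=0$, the proof also gives the bound with $\kappa=r$ without (A2). The lower bounds hold under the following condition, in which $C$ is sufficiently large:

$$m\ge9,\qquad d\ge3n,\qquad r^2\ge1+\frac Cm,\qquad G\ge C\epsilon,\qquad\frac{L\Delta}{\epsilon^2}\ge Cm^2\sqrt n\,\kappa^2.\tag{3}$$

**Theorem 2** (Lower bound for the full version). *Assume (3) and $\delta=0$. For every schedule there are $C^\infty$ functions $f_1,\dots,f_n$ and a point $x_1$ satisfying (A1)–(A3) such that, for every permutation, no iterate in the first*

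$$\big\lfloor c\,m\kappa^2L\Delta/\epsilon^2\big\rfloor$$

*epochs of full AdaGrad-window is $\epsilon$-stationary.*

**Theorem 3** (Lower bound for the diagonal version). *Assume (3) and $0\le\delta\le G\,(\epsilon/(dG))^8$. The conclusion of Theorem 2 holds for diagonal AdaGrad-window during the first*

$$\big\lfloor c\,d\mu\kappa^2L\Delta/\epsilon^2\big\rfloor$$

*epochs.*

The instance depends on the schedule but is fixed before the shuffle. Both bounds therefore hold with probability one under a random shuffle. Some restriction on $\delta$ is necessary, because (2) tends to SGD as $\delta\to\infty$ with $\eta_t/\delta$ fixed.

## 4 Overview of Analysis

We deduce the theorems from two lemmas, which are proved in Appendices A and B.

### 4.1 The upper bound

We follow the epoch-wise argument of Huang et al., with sharper estimates for the distance travelled and for the change in the preconditioner.

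**Lemma 1.** *Under the assumptions of Theorem 1, use any constant step size $\eta$ and put $\ell=\eta\sqrt{m\Lambda}$. The path length of each epoch is at most $\ell$. If an epoch $t\ge2$ starts at a point with $\|\nabla f\|\ge\epsilon$, then it decreases $f$ by at least*

$$\frac{\eta\sqrt m\,\epsilon}{2\kappa}-3L\ell^2.\tag{4}$$

*Proof of Theorem 1.* By (A1), $\|\nabla f(x_1)\|\le\sqrt{2L\Delta}$. After the first epoch, the gap is therefore at most

$$\Delta+\sqrt{2L\Delta}\,\ell+L\ell^2/2\le2\Delta+L\ell^2.\tag{5}$$

For the stated $\eta$, (4) equals $3L\ell^2=\epsilon^2/(48\kappa^2L\Lambda)$. If none of the epochs $2,\dots,T$ starts at an $\epsilon$-stationary point, then $T-1\le96\Lambda\kappa^2L\Delta/\epsilon^2+1/3$. ∎

### 4.2 The lower bound

The hard instance realizes both terms of (4) at once. Along one coordinate, $f$ has slope of order $\epsilon$ and noise of order $\kappa\epsilon$. The gain per epoch along it is of order $\eta\sqrt m\,\epsilon/\kappa$.

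In other directions the observed gradients are tiny but grow geometrically. Normalization turns them into a displacement of order $\ell$, and along this displacement $f$ goes uphill. The method never observes the uphill slope, because each component rises only while other components are being queried. The rise cancels the gain unless $\eta$ is at most of the order used in Theorem 1.

Each component must know in which third of the epoch it is queried. A short initial phase writes this information into the iterate, and so one instance works for all permutations.

**Lemma 2** (Normalized instance). *There are absolute constants $C_*\ge1$ and $c_*>0$ with the following property. Let $m\ge9$, $d\ge3n$, $R\ge m^{-1/2}$, $Q=1+R$ and $D\ge C_*m^2\sqrt n\,Q^2$. Consider either*

- *the full version, with $\Lambda=m$ and $\delta=0$; or*
- *the diagonal version, with $\Lambda=d\mu$ for an arbitrary $\mu\in[1,m]$, and $\delta\le c_*e^{-\mu/6}/(dm\Lambda Q^2)$.*

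*For every schedule and every $T\le c_*\Lambda Q^2D$, there are $C^\infty$ functions $f_i$ and a point $x_1$ such that everywhere*

$$|f|\le C_*D,\quad\|\nabla f_i\|\le C_*Q,\quad\|\nabla^2f_i\|\le C_*,\quad\|\nabla f_i-\nabla f\|\le C_*R\|\nabla f\|,$$

*and $\|\nabla f(x_k)\|\ge1/2$ for every permutation and all $k\le mT$.*

*Proof of Theorems 2 and 3.* Put

$$R=\frac1{C_*}\min\Big\{\sqrt{r^2-1},\frac G{8\epsilon}\Big\},\qquad D=\frac{L\Delta}{32C_*^2\epsilon^2},\qquad\ell_0=\frac{4C_*\epsilon}L.$$

Then $\kappa/(8C_*)\le Q\le2\kappa$, and (3) gives the conditions on $R$ and $D$. We apply Lemma 2 with step sizes $\eta_t/\ell_0$, damping $\delta/(4\epsilon)$, and $\mu$ as in Section 3.

The damping condition needs checking only when $\delta>0$. In that case $e^\mu\le(G/\delta)^3$ and $dm\Lambda Q^2\le d^4(G/\epsilon)^2$. Hence

$$\frac{\delta e^{\mu/6}}{4\epsilon}\le\frac G{4\epsilon}\Big(\frac\delta G\Big)^{1/2}\le\frac\epsilon{4G}\cdot\frac1{dm\Lambda Q^2},$$

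which suffices because $G\ge C\epsilon$.

Define $\hat f_i(x)=4\epsilon\ell_0f_i(x/\ell_0)$. These functions satisfy (A1) and (A2). They satisfy (A3) because $1+C_*^2R^2\le r^2$. The run of (2) on them from $\ell_0x_1$ has iterates $\ell_0x_k$, where $\|\nabla\hat f\|\ge2\epsilon$. ∎

## 5 Complexity Analysis

We compare with SGD using Theorem 3 of Nguyen et al. (2021). It assumes (A1) and $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le\vartheta\|\nabla f\|^2+\sigma^2$. For any data order and step size $\gamma/n$ with $\gamma\le1/(L\sqrt{6\vartheta+4})$, it bounds the mean of $\|\nabla f\|^2$ over the first $T$ epoch starts by

$$\frac{4\Delta}{\gamma T}+6L^2\sigma^2\gamma^2.$$

The $m$ batch averages inherit (A1)–(A3), so we may apply this result to them. Take either $\vartheta=r^2-1$ and $\sigma\to0$, or $\vartheta=0$ and $\sigma=G$. The better choice shows that SGD needs $O(1+\kappa L\Delta/\epsilon^2)$ epochs.

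**Corollary 1** (Complexity on a common class). *Under the hypotheses of Theorem 2 or 3, the corresponding version of AdaGrad-window has epoch complexity $\Theta(\Lambda\kappa^2L\Delta/\epsilon^2)$. This exceeds the epoch complexity of shuffling SGD by a factor $\Omega(\Lambda\kappa)$.*

An epoch costs $n$ gradient evaluations for every $m$. Thus, under (3) and with $\delta=0$, the worst-case total work is proportional to $m$. The preference for large batches in the bound of Huang et al. is a real property of the method.

## 6 The Role of the Strong Growth Condition

### 6.1 Dropping the condition

**Corollary 2** (Bounded gradients only). *Fix $m\ge9$, $d\ge3n$ and $L,\Delta,G>0$, and let $\delta=0$. Under (A1) and (A2) alone, both versions have epoch complexity $\Theta(\epsilon^{-4})$ as $\epsilon\to0$.*

*Proof.* Theorem 1 with $r=\infty$ gives the upper bound. For the lower bound, replace $G$ by $G'=\min\{G,(L\Delta/(Cm^2\sqrt n))^{1/2}\}$, which only shrinks the class. Condition (3) then holds with $\kappa=G'/\epsilon$ for all small $\epsilon$. ∎

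So on the class where shuffling SGD attains the rate $T^{-1/3}$, AdaGrad-window attains exactly $T^{-1/4}$.

### 6.2 Almost identical components

Theorem 2 produces the full factor $m$ as soon as $r^2-1\ge C/m$. Noise of smaller order cannot do so.

**Theorem 4** (Very small noise). *Assume (A1) and (A3) with $r^2-1\le1/(200m)$. With $\delta=0$ and a suitable constant step size, the full version finds an $\epsilon$-stationary point, for every permutation, within*

$$O\Big(1+\big(\sqrt m+m^2(r^2-1)\big)L\Delta/\epsilon^2\Big)$$

*epochs.*

The coefficient of $L\Delta/\epsilon^2$ is $o(m)$ when $r^2-1=o(1/m)$. The proof is in Appendix C.

## 7 Conclusion

Under (3), we determined the epoch complexity of both versions of AdaGrad-window up to absolute constants. The bounds of Huang et al. improve to linear dependence on $m$ and $d$, and no schedule improves them further. With or without strong growth, the worst case is slower than that of shuffling SGD.

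The undamped instances use exponentially small gradient entries. For the diagonal version, Theorem 3 measures how much of the slowdown survives when damping suppresses such entries. Our lower bounds do not cover the damped full version, step sizes chosen from observed gradients, or the AdaGrad-truncation variant of Huang et al.

## References

H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81, 1981.

C. Cartis, N. Gould and Ph. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20, 2010.

J. Cha, J. Lee and C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. arXiv:2303.07160, 2023.

M. Crawshaw and M. Liu. Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. arXiv:2505.04599, 2025.

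Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12, 2011.

X. Huang et al. Adaptive gradient methods can be provably faster than SGD with random shuffling. Manuscript, 2020. An earlier version is arXiv:2006.07037.

R. Jiang, D. Maladkar and A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: upper and lower bounds in stochastic non-convex optimization. arXiv:2406.04592, 2024.

J. Kim. Second-moment memory in coordinatewise Adam. arXiv:2608.15824, 2026.

Z. Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. arXiv:2605.18694, 2026.

L. Nguyen, Q. Tran-Dinh, D. Phan, P. Nguyen and M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. *JMLR* 22, 2021.

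I. Safran and O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.

M. Schliserman, U. Sherman and T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. Preprint, 2024.

M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. Preprint, 2013.

R. Ward, X. Wu and L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. arXiv:1806.01811, 2018.

## A Proof of Lemma 1

**Path length.** In the full version, $g_kg_k^\top\preceq V_k$ gives $\|s_k\|\le1$. In the diagonal version, every entry of $s_k$ has absolute value at most one.

For the diagonal version with $\delta>0$, we also use the standard telescoping bound (see Ward et al., 2018). Fix a coordinate. Let $\Sigma_j$ be $\delta^2$ plus the sum of its squared gradients over the first $j$ steps of the epoch. The squared entry of $s_k$ is at most $(\Sigma_j-\Sigma_{j-1})/\Sigma_j\le\ln(\Sigma_j/\Sigma_{j-1})$. These terms sum to at most $\ln(1+mG^2/\delta^2)$.

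In all cases $\sum\|s_k\|^2\le\Lambda$ over an epoch, so $\eta\sum\|s_k\|\le\ell$.

**Descent.** Let $x$ be the start of an epoch $t\ge2$. Let $\bar g_j$ be the gradient of batch $j$ at $x$, and let $\bar g=\nabla f(x)$. Define $S$ as in (2) from $\bar g_1,\dots,\bar g_m$. Every window in this epoch contains one gradient from each batch $j$, and that gradient is within $L\ell$ of $\bar g_j$.

The inequality of Araki & Yamagami (1981) states that

$$\|(MM^\top)^{1/2}-(NN^\top)^{1/2}\|_F\le\sqrt2\,\|M-N\|_F$$

for matrices of the same size. We apply it to the matrices whose columns are the batch gradients followed by the columns of $\delta I$. This gives $\|S_k-S\|_F\le\sqrt{2m}\,L\ell$. For the diagonal version, the same bound follows from the triangle inequality in each row.

Put $q=S^\dagger\bar g$. Since $\bar g\bar g^\top\preceq\frac1m\sum_j\bar g_j\bar g_j^\top$, we have $Sq=\bar g$. We also have $\|q\|\le m^{-1/2}$ in the full version and $\|q\|_\infty\le m^{-1/2}$ in the diagonal version. Thus in both versions

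$$\|(S-S_k)q\|\le\sqrt2L\ell,\qquad\|q\|\le\sqrt{\Lambda/m}.$$

Because $S_ks_k=g_k$,

$$\bar g^\top s_k=q^\top\bar g_j+q^\top(g_k-\bar g_j)+q^\top(S-S_k)s_k.$$

Summing over the epoch gives

$$\eta\sum_k\bar g^\top s_k\ge\eta m\,q^\top\bar g-(1+\sqrt2)L\ell^2.$$

Since $\|\bar g\|\ge\epsilon\ge\delta$, we have $\|S\|^2\le\delta^2+\sum_j\|\bar g_j\|^2\le2m\kappa^2\|\bar g\|^2$. Hence $q^\top\bar g\ge\|\bar g\|^2/\|S\|\ge\epsilon/(2\kappa\sqrt m)$. Smoothness contributes a further error of at most $L\ell^2/2$, which proves (4). ∎

## B Proof of Lemma 2

We first plan a sequence of gradients and compute the trajectory it generates. We then build functions that return these gradients.

### B.1 Steering the full version

**Lemma 3.** *Let $e_u$ be a unit vector and let $0<\theta\le1/2$. Let $M$ have columns $a_le_u+c_l$ for $l=1,\dots,h$, with $c_l\perp e_u$. Suppose that $c_h=\gamma p$ with $\|p\|=1$ and $0<\gamma\le\theta$, and that $\sum_{l<h}\|c_l\|\le2\theta\gamma$. Suppose also that $\|a\|\ge1$ and that $\alpha=a_h/\|a\|$ satisfies $|\alpha|<1$. Then the last column of $O=((MM^\top)^{1/2})^\dagger M$ is within $8\sqrt\theta$ of*

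$$\alpha e_u+\sqrt{1-\alpha^2}\,p.$$

*Proof.* Put $\hat a=a/\|a\|$ and $\beta=\sqrt{1-\alpha^2}$. Write the last basis vector of $\mathbb R^h$ as $\alpha\hat a+\beta\hat b$, where $\hat b\perp\hat a$ is a unit vector. With $q=\|a\|e_u+\gamma\alpha p$,

$$M=q\hat a^\top+\gamma\beta\,p\hat b^\top+\mathcal E,$$

where $\mathcal E$ has nuclear norm at most $2\theta\gamma$.

By the singular value decomposition, $O$ maximizes $\operatorname{tr}(O^\top M)$ among matrices of spectral norm at most one. Compare it with $e_u\hat a^\top+p\hat b^\top$ and use $\|q\|\le\|a\|+\theta\gamma$. This gives

$$(\|q\|-q^\top O\hat a)+\gamma\beta(1-p^\top O\hat b)\le5\theta\gamma.$$

Both terms on the left are nonnegative. If $\|x\|=1$ and $\|y\|\le1$, then $\|x-y\|^2\le2(1-x^\top y)$. Hence $\big\|O\hat a-q/\|q\|\big\|$ and $\beta\|O\hat b-p\|$ are each at most $\sqrt{10\theta}$. Finally $\big\|q/\|q\|-e_u\big\|\le\theta$, and the last column of $O$ is $\alpha O\hat a+\beta O\hat b$. ∎

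### B.2 The planned trajectory

**Coordinates.** Write $x=(u,v,y,z)$ with $u,v\in\mathbb R$, $y\in\mathbb R^{2d'}$ and $z\in\mathbb R^n$, where $d'=\lfloor(d-n-2)/2\rfloor\ge d/4$. A leftover coordinate, if there is one, is unused.

Let $e_u,e_v$ be the first two coordinate vectors. Let $e_Y$ be the unit vector with equal positive entries on the $y$-coordinates, and put $Y=e_Y^\top x$. Let $\mathbf 1_t^y$ be the indicator vector of the first $d'$ of the $y$-coordinates for odd $t$, and of the last $d'$ for even $t$. Let $\mathbf 1_j^z$ be the indicator vector of the coordinates $z_i$ with $i\in\mathbb B_j$.

**Scales.** Put $K=mT$ and

$$\eta_-=\frac1{\Lambda Q^2\sqrt m},\qquad\eta_+=Q\sqrt m,\qquad w=C_1Q^2m^{3/2}.$$

Let $\tau=c_0/(dm\Lambda Q^2)$ in the diagonal version and $\tau=0$ in the full version. We fix the absolute constants in this order: $C_1$ large, $c_0$ small, and then $C_*$ large and $c_*\le c_0$ small. In particular, $\delta\le\tau e^{-\mu/6}$ in the diagonal version.

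Epoch $t$ is *short* if $\eta_t<\eta_-$, *long* if $\eta_t>\eta_+$, and *medium* otherwise. Let $t_0$ be the first epoch at which the step sizes of the medium epochs so far sum to at least $12\sqrt n\,w$. If this does not happen by epoch $T$, let $t_0=T$. Epochs $1,\dots,t_0$ form the *sorting phase*. If $t_0<T$, then $t_0\ge2$.

**Roles.** Split $[m]$ into consecutive intervals $J_0,J_1,J_2$ with $\lambda_\rho=|J_\rho|/m\ge1/4$. If $j\in J_\rho$, then step $j$ of each epoch and the components in $\mathbb B_j$ have *role* $\rho$. In medium sorting epochs, put $\zeta_k=0,1,-1$ for roles $0,1,2$ respectively. In all other epochs, put $\zeta_k=0$.

Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. For $I=[s_0,s_1]$, write $\Psi_I(s)=\Psi((s-s_0)/(s_1-s_0))$.

**Gradients.** We run (2) with

$$-g_k=a_ke_u+\tau e_v+c_k,\qquad1\le k\le K.\tag{6}$$

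In the diagonal version, $c_k=0$ unless the epoch is medium and $j\ge2$, in which case

$$c_k=\tau e^{-\mu(m-j)/(6m)}\,\mathbf 1_t^y+\tau\zeta_k\mathbf 1_j^z.$$

In the full version, $c_1=0$, and for $k\ge2$

$$c_k=\theta^{K+1-k}\frac{p_k}{\|p_k\|},\qquad p_k=e_v+e_Y+\zeta_k\mathbf 1_j^z/\sqrt b.$$

The number $\theta>0$ is chosen last, sufficiently small in terms of all the other parameters and the schedule.

During sorting, $a_k=1$. Choose $x_1$ so that $x_2=0$. Define $\xi_1=u_1<0$ and $\xi_2=0$. For $k\ge2$, let

$$\xi_{k+1}-\xi_k=\begin{cases}0&\text{in a long epoch},\\u_{k+1}-u_k&\text{otherwise}.\end{cases}$$

Put $\xi_*=\xi_{mt_0+1}$ and

$$N_\rho(s)=\frac{Rw}{\lambda_\rho}\,\Psi\Big(\frac{s-\xi_*}w\Big)\sin\Big(\frac sw+\frac{2\pi\rho}3\Big).$$

After sorting, an iteration of role $\rho$ uses $a_k=1-N_\rho'(\xi_k)$. This completes the recursive definition. Note that

$$\sum_\rho\lambda_\rho N_\rho=0,\qquad|N_\rho|\le CRw,\qquad|N_\rho'|\le CR,\qquad|N_\rho''|\le CR/w.\tag{7}$$

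Let $P_1=\xi_{m+1}$, and let $P_t=\xi_{tm+1}-\xi_{(t-1)m+1}$ for $t\ge2$. Call epoch $t$ *active* if it is medium, $t>t_0$, and $\xi_{(t-1)m+1}\ge\xi_*+w$.

**Lemma 4.** *The planned trajectory has the following properties.*

*(a) For $k\ge2$, we have $v_{k+1}-v_k\ge c\eta_t/\sqrt m$ and $|u_{k+1}-u_k|\le C(v_{k+1}-v_k)$. In the diagonal version this also holds for $k=1$. In the full version, $x_2-x_1=\eta_1e_u$.*

*(b) The sequence $Y_k$ is nondecreasing. In a medium epoch, $Y_{k+1}-Y_k\ge c\eta_t\sqrt{\Lambda/m}$ for $j\ge2$.*

*(c) During sorting, $\xi_k\le\xi_*$. After sorting, the coordinate $z_i$ satisfies $|z_i|\le w$, $z_i\ge2w$ or $z_i\le-2w$ when $i$ has role $0$, $1$ or $2$ respectively.*

*(d) In every epoch, $0\le P_t\le C\sqrt m\,\eta_t$. In an active epoch, $P_t\le C\sqrt m\,\eta_t/Q$.*

*Proof.* Put $\sigma_k=(\delta^2+\sum_{l=k-m+1}^ka_l^2)^{1/2}$ and $\alpha_k=a_k/\sigma_k$, where $a_l=0$ for $l\le0$. We first estimate $\alpha_k$, and then treat the two versions.

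*During sorting*, $\alpha_k=(\delta^2+\min\{k,m\})^{-1/2}$. It is at least $(2m)^{-1/2}$, and its sum over an epoch is at most $2\sqrt m$. The $u$-step equals $\eta_t\alpha_k$ in the diagonal version. By Lemma 3, it differs from this by at most $8\sqrt\theta\,\eta_t$ in the full version. So $\xi_k$ is nondecreasing during sorting, and $\xi_k\le\xi_*$. The formula $a_k=1-N_\rho'(\xi_k)$ therefore holds in this phase too.

*After sorting*, fix an epoch $t>t_0$ and let $\bar\xi=\xi_{(t-1)m+1}$. Put

$$\bar a_j=1-N_\rho'(\bar\xi)\quad(j\in J_\rho),\qquad\bar\sigma^2=\delta^2+\sum_j\bar a_j^2.$$

By (7), $\sum_j\bar a_j=m$ and $\sqrt m\le\bar\sigma\le CQ\sqrt m$. Each role occupies at least $m/4$ steps, so $|\bar a_j|\le2\bar\sigma/\sqrt m$.

A $u$-step never exceeds its step size. Hence $\xi$ stays within $m\eta_+$ of $\bar\xi$ during epochs $t-1$ and $t$. For large $C_1$, (7) shows that each $a_l$ in these epochs is within $1/12$ of the corresponding $\bar a_j$. Thus $|\sigma_k-\bar\sigma|\le\sqrt m/12$ in epoch $t$, and

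$$\Big|\alpha_k-\frac{\bar a_j}{\bar\sigma}\Big|\le\frac1{12\sigma_k}+\frac{|\bar a_j|\sqrt m}{12\sigma_k\bar\sigma}\le\frac1{2\bar\sigma}.$$

It follows that

$$|\alpha_k|\le\frac5{2\sqrt m},\qquad\frac m{2\bar\sigma}\le\sum_{k\text{ in epoch }t}\alpha_k\le\frac{3m}{2\bar\sigma}.\tag{8}$$

In an active epoch, the identity $\sum_\rho\cos^2(s+2\pi\rho/3)=3/2$ gives

$$\bar\sigma^2\ge m\Big(1+\sum_\rho\lambda_\rho N_\rho'(\bar\xi)^2\Big)\ge m(1+R^2)\ge mQ^2/2.\tag{9}$$

*Diagonal version.* The $u$-step is $\eta_t\alpha_k$, so the estimates above prove (d). Since $\delta\le\tau$, the $v$-step is at least $\eta_t(1+\min\{k,m\})^{-1/2}$. This proves (a).

A $y$-coordinate used in epoch $t$ had zero gradient in epoch $t-1$. Its nonzero gradients have size at least $\delta$ and grow geometrically. For $j\ge2$, its step is therefore at least

$$\eta_t\Big(1+\frac1{1-e^{-\mu/(3m)}}\Big)^{-1/2}\ge\eta_t\sqrt{\frac\mu{5m}}.$$

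There are $d'\ge d/4$ such coordinates, and no $y$-coordinate ever decreases. This proves (b).

A window contains at most one nonzero gradient in $z_i$. When the batch of $i$ is used, $z_i$ moves by $\eta_t\zeta_k\tau/\sqrt{\tau^2+\delta^2}$. At all other steps it stays fixed. The definition of $t_0$ now gives (c).

*Full version.* For $k\ge2$ we have $\sigma_k\ge1$, and $|\alpha_k|\le5/6$ because $m\ge9$. Lemma 3 gives

$$x_{k+1}-x_k=\eta_t\Big(\alpha_ke_u+\sqrt{1-\alpha_k^2}\,\frac{p_k}{\|p_k\|}+\mathrm{err}_k\Big),\qquad\|\mathrm{err}_k\|\le8\sqrt\theta.$$

Here $\sqrt{1-\alpha_k^2}\ge1/2$ and $\|p_k\|\le\sqrt3$. For small $\theta$, both $v$ and $Y$ increase by at least $\eta_t/4$. This proves (a) and (b).

If $8\sqrt\theta\le c/(Q\sqrt m)$, the errors change the sum in (8) by at most $m/(4\bar\sigma)$. Together with (9) and the sorting estimates, this proves (d).

Apart from the errors, $z_i$ moves only in medium sorting epochs, and only if $i$ has role 1 or 2. It then moves by at least $\eta_t/(4\sqrt n)$ in the required direction, for a total of at least $3w$ if $t_0<T$. Taking $8\sqrt\theta\,m\sum_{t\le T}\eta_t\le w$ proves (c). ∎

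**Independence of the permutation.** Both versions of (2) commute with permutations of the coordinates. Changing the shuffle therefore only relabels the $z$-coordinates of the planned trajectory, and the $z$-coordinates within one batch remain equal.

Let $\Pi_ix=(u,v,y,z_i)$. For $i\in\mathbb B_j$, the point $\tilde x_k=\Pi_ix_k$ depends neither on $i$ nor on the shuffle. The point $x_1$ and the sequences $u_k,v_k,Y_k,\xi_k$ do not depend on the shuffle either. All functions below are built from shuffle-independent data.

### B.3 Functions that return the planned gradients

**Long steps.** Define

$$U(v)=\sum_{\substack{2\le k\le K\\ k\text{ in a long epoch}}}(u_{k+1}-u_k)\Psi_{[v_k,v_{k+1}]}(v),\qquad\xi(x)=u-U(v).$$

The intervals have disjoint interiors. By Lemma 4(a), $|U'|\le C$ and $|U''|\le C\sqrt m/\eta_+=C/Q$. At every planned iterate, $\xi(x_k)=\xi_k$ and $\nabla\xi(x_k)=e_u$.

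Define also

$$\Gamma(v)=\tau v-\tau\sum_{\substack{2\le k\le K\\ v_{k+1}-v_k\ge1}}(v_{k+1}-v_k)\Psi_{[v_k,v_{k+1}]}(v).$$

Then $|\Gamma'|,|\Gamma''|\le C$ and $\Gamma'(v_k)=\tau$. For $k\ge2$, we have $0\le\Gamma(v_k)\le\tau K\le T/(\Lambda Q^2)$.

**Hidden ascents.** Put $h_t=\min\{P_t,m\Lambda\eta_t^2\}$ in active epochs, and $h_t=0$ otherwise. For active $t$, let $I_{t,\rho}$ be the interval traversed by $Y$ during the steps of role $\rho+1\pmod3$ in epoch $t$. By Lemma 4(b), its length is at least $c\eta_t\sqrt{m\Lambda}$. Set

$$H_\rho(Y)=\sum_{t\text{ active}}h_t\Psi_{I_{t,\rho}}(Y),\qquad\bar H=\sum_\rho\lambda_\rho H_\rho.$$

Since $Y_k$ is nondecreasing,

$$H_\rho'(Y_k)=0\quad\text{whenever iteration }k\text{ has role }\rho.\tag{10}$$

Each $H_\rho$ is nondecreasing and equals $\sum_{t'\le t}h_{t'}$ at $Y_{tm+1}$. Lemma 4(d) gives $h_t\le C\sqrt m\,\eta_t/Q\le Cm$ in active epochs. Using $\Lambda\ge m$ and $R\ge m^{-1/2}$, we obtain

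$$|H_\rho-\bar H|\le Cm\le CRw,\qquad|H_\rho'|\le C/\sqrt\Lambda\le C\min\{1,R\},\qquad|H_\rho''|\le C.\tag{11}$$

Now put

$$F(x)=-\xi(x)-\Gamma(v)+\bar H(Y),\qquad E_\rho(x)=N_\rho(\xi(x))+H_\rho(Y)-\bar H(Y).$$

Everywhere, $\partial_uF=-1$, $\|\nabla F\|\le C$, $\|\nabla^2F\|\le C$ and $\sum_\rho\lambda_\rho E_\rho=0$.

**Lemma 5.** *For $2\le k\le K$, we have $|F(x_k)|\le D$.*

*Proof.* Every difference $P_t-h_t$ is nonnegative. We bound their sum using Lemma 4(d).

- A long epoch contributes zero.
- A short epoch contributes at most $C\sqrt m\,\eta_-=C/(\Lambda Q^2)$.
- An active epoch contributes at most $\max_{\eta\ge0}(C\sqrt m\,\eta/Q-m\Lambda\eta^2)\le C/(\Lambda Q^2)$.
- The medium sorting epochs together contribute at most $C\sqrt m(12\sqrt n\,w+\eta_+)\le C\sqrt{mn}\,w$.
- The remaining medium epochs start with $\xi\in[\xi_*,\xi_*+w)$. Since $0\le P_t\le m\eta_+\le w$ for all $t$, they together contribute at most $2w$.

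Within an epoch, excluding the step $k=1$, each of $\xi$ and $\bar H$ changes by at most $w$. Including the bound on $\Gamma$, we get

$$|F(x_k)|\le C\sqrt{mn}\,w+CT/(\Lambda Q^2).$$

This is at most $D$ when $C_*$ is large and $c_*$ is small. ∎

**Reading the roles.** Let $\psi_1=\Psi_{[w,2w]}$, $\psi_2(s)=\psi_1(-s)$ and $\psi_0=1-\psi_1-\psi_2$. Define

$$W_i(x)=\sum_\rho\Big(\psi_\rho(z_i)-\frac1n\sum_{l=1}^n\psi_\rho(z_l)\Big)E_\rho(x).$$

Then $\sum_iW_i=0$. The chain and product rules, with (7), (11) and $|U''|\le C/Q$, give

$$|W_i|\le CRw,\qquad\|\nabla W_i\|\le CR,\qquad\|\nabla^2W_i\|\le C.\tag{12}$$

At a sorting iterate, all $E_\rho$ and $\nabla E_\rho$ vanish, and so does $\bar H'$. At a later iterate, Lemma 4(c) and $\sum_\rho\lambda_\rho E_\rho=0$ give $\nabla W_i=\nabla E_\rho$, where $\rho$ is the role of $i$. Using (10), we conclude in both cases that

$$\nabla(F+W_i)(x_k)=-a_ke_u-\tau e_v\qquad\text{for all }i\in\mathbb B_j.\tag{13}$$

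**Steering terms.** It remains to supply $c_k$. Let $\mathcal K=\{k:c_k\ne0\}$. For $k\in\mathcal K$ and $i\in\mathbb B_j$, let $\tilde c_k$ be $\Pi_ic_k$ with its last entry multiplied by $b$. This vector depends neither on $i$ nor on the shuffle, and

$$\frac1b\sum_{i\in\mathbb B_j}\Pi_i^\top\tilde c_k=c_k.$$

Put $\omega=d\tau=c_0\eta_-/\sqrt m$ in the diagonal version. In the full version, put $\omega=c_0\min\{1,\eta_1,\dots,\eta_T\}/m$ and require $\theta\le\omega/n$. In both cases $\|\tilde c_k\|\le\omega\le c_0/m$.

For small $c_0$, Lemma 4(a) shows that each point $(u_k,v_k)$ with $k\in\mathcal K$ is at distance at least $\omega$ from every other $(u_l,v_l)$. In the diagonal version, this holds because steps $k-1$ and $k$ both lie in a medium epoch. Define

$$B_i(x)=-\sum_{k\in\mathcal K}\tilde c_k^\top(\Pi_ix-\tilde x_k)\Big[1-\Psi\Big(\frac{2\|\Pi_ix-\tilde x_k\|}\omega\Big)\Big].$$

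The summands are smooth and have disjoint supports. Hence

$$|B_i|\le\omega^2,\qquad\|\nabla B_i\|\le C\omega,\qquad\|\nabla^2B_i\|\le C,\tag{14}$$

and for every $k\le K$,

$$\frac1b\sum_{i\in\mathbb B_j}\nabla B_i(x_k)=-c_k.\tag{15}$$

### B.4 Bounded gap and strong growth

The function $F$ is a $C$-Lipschitz function of the three variables $(u,v,Y)$. Convolving in these variables with a smooth kernel of radius $cD$ gives a function $\tilde F$ with

$$|\tilde F-F|\le D,\qquad\|\nabla\tilde F\|\le C,\qquad\|\nabla^2\tilde F\|\le C/D.$$

Let $X=1-\Psi_{[2D,3D]}(|\tilde F|)$. This function is smooth, with $\|\nabla X\|\le C/D$ and $\|\nabla^2X\|\le C/D^2$. It equals one near every point where $|F|\le D$, and $|F|\le4D$ on its support.

Choose a smooth $\phi:\mathbb R\to\mathbb R$ with $\phi'=1$ on $[-4D,4D]$ and at the point $F(x_1)$. We can arrange $0\le\phi'\le1$, $|\phi''|\le C/D$ and $|\phi|\le CD$ by taking $\phi'$ to vanish outside the $D$-neighborhood of this set. The instance is

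$$f_i=\phi(F)+X\,(W_i+B_i).$$

**The assumptions hold.** Since $\sum_iW_i=0$, we have $f=\phi(F)+\frac Xn\sum_iB_i$, and so $|f|\le CD$. From (12), (14) and $D\ge w\ge Q$,

$$\|\nabla(XW_i)\|\le CR,\qquad\|\nabla(XB_i)\|\le C\omega\le\frac1m\le\min\Big\{R,\frac12\Big\},\qquad\|\nabla^2f_i\|\le C,$$

provided that $c_0$ is small. Thus $\|\nabla f_i\|\le CQ$ and $\|\nabla f_i-\nabla f\|\le CR$.

On the support of $X$ we have $\phi'(F)=1$, so $\partial_uf\le-1/2$. Off this support, all the $f_i$ coincide. Therefore $\|\nabla f_i-\nabla f\|\le CR\|\nabla f\|$ everywhere.

**The method follows the plan.** Fix any permutation. For $2\le k\le K$, Lemma 5 shows that $X=1$ near $x_k$ and $\phi'(F(x_k))=1$. By (13) and (15), the gradient of batch $\mathbb B_j$ at $x_k$ is exactly the vector $g_k$ in (6).

At $x_1$, the functions $W_i$ and $B_i$ vanish together with their gradients, and $\phi'(F(x_1))=1$. So the same conclusion holds for $k=1$, and $\partial_uf(x_1)=-1$.

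By induction, AdaGrad-window generates the planned trajectory. At each of $x_1,\dots,x_K$ we have $\partial_uf\le-1/2$. This proves Lemma 2. ∎

## C Proof of Theorem 4

Put

$$\nu=\sqrt{r^2-1},\qquad h=\big\lceil\max\{\sqrt m,\,200m^2\nu^2\}\big\rceil\le m,\qquad\eta=\frac\epsilon{24Lh\sqrt m}.$$

Let $e_j(x)$ be the distance between the gradient of batch $j$ at $x$ and $\nabla f(x)$. This function is $2L$-Lipschitz. By (A3) and Jensen's inequality,

$$\sum_je_j(x)^2\le m\nu^2\|\nabla f(x)\|^2.\tag{16}$$

Suppose that an epoch $t\ge2$ starts with gradient norm $\gamma>\epsilon$. Since $Lm\eta\le\epsilon/24$, all full gradients in epochs $t-1$ and $t$ have norm in $[0.95\gamma,1.05\gamma]$. By (16), all batch gradients there have norm in $[0.8\gamma,1.2\gamma]$. Hence, in epoch $t$,

$$g_k^\top s_k\ge\frac{\|g_k\|^2}{\|S_k\|}\ge\frac\gamma{2\sqrt m}.$$

Split the epoch into at most $2m/h$ blocks of at most $h$ steps. Apply (16) and Cauchy–Schwarz at the first iterate of each block. This gives

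$$\sum_{k\text{ in epoch }t}e_j(x_k)\le\frac{2m}h\sqrt{hm}\,\nu\cdot1.05\gamma+2Lhm\eta\le\frac{\sqrt m\,\gamma}4+2Lhm\eta.$$

By smoothness and $\|s_k\|\le1$, step $k$ decreases $f$ by at least $\eta g_k^\top s_k-\eta e_j(x_k)-L\eta^2/2$. The epoch therefore decreases $f$ by at least

$$\frac{\eta\sqrt m\,\epsilon}4-3Lhm\eta^2=\frac{\epsilon^2}{192Lh}.$$

If $x_1$ is not $\epsilon$-stationary, then $\Delta\ge\epsilon^2/(2L)$. By (5) with $\ell=m\eta$, the gap after the first epoch is then at most $3\Delta$. So one of the first $576hL\Delta/\epsilon^2+2$ epochs starts at an $\epsilon$-stationary point. ∎
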